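# Packing Surprise Bags at Closing Time: A Dichotomy for Deferred Assignment under Independent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer sells perishable inventory through a regular channel and through noncancellable surprise bags. Each bag must hold $m$ units and obey a composition rule. Without per-bag rules, Feng, Lee, Lyu and Zheng proved that the optimal competitive ratio under arbitrarily correlated demand is $1/(2+\kappa)$, where $\kappa$ is the ratio of a bag's waste cost to its reward. We determine what packing at closing time achieves when demand is independent across periods, at most $\Delta$ units can sell regularly per period, and no product loses money in the regular channel alone. For every rule, as the bag volume $H$ grows, the best worst-case ratio either tends to one or stays below $1-c_m$ for some $c_m>0$. A forbidden substructure decides which. For rules of substitution dimension $k$, which cover value floors, category limits and variety requirements, a policy that runs in polynomial time for fixed $m$ achieves $1-O(m\sqrt{k\Delta\log H/H})$, even if every product has a single unit. For two-unit bags, this loss is optimal up to a factor of order $\sqrt{\log H}$. Under the same assumptions, immediate assignment cannot guarantee more than $1/(2+\kappa)$, and the worst-case value of deferral is exactly $2+\kappa$.

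## 1. Introduction

Surplus-food platforms let a store sell a bag before choosing its contents [Yang and Yu, 2025; Zhou et al., 2024]. This opacity is useful because of pooling. A bakery may be unable to predict which pastries will remain at closing and still have a good idea of how many. Pooling has limits, however. A bag typically needs a minimum retail value, some variety, and items that belong together. The store must therefore finish the day with leftovers that can be assembled into every bag it has sold.

Feng et al. [2026] formulated the store's intraday problem and established a tight ratio of $1/(2+\kappa)$ against a clairvoyant benchmark. Their policies tie each bag to specific inventory, so they do not use deferred assignment. They separately give conditions under which deferral strictly helps, and the gains they compute peak at 1.17%. They leave requirements on individual bags open, noting that these couple the online decisions to a packing problem. This leads to the question we study:

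*For which per-bag rules can a retailer who packs at closing time earn almost as much as one who knows demand in advance?*

Existing results on flexible products do not answer it. Fluid analyses give near-optimality when every resource has a large capacity [Gallego and van Ryzin, 1997], whereas a store may carry many products in small quantities. For general capacities and end-of-horizon assignment, Zhu and Topaloglu [2024] guarantee a fraction $1/(1+L)$ of the optimal revenue when each assignment uses at most $L$ resources. We seek guarantees that approach one when only the total number of bags is large.

### 1.1. Our Contributions

We keep the timing, sure fulfillment, waste costs and profitability assumption of Feng et al. [2026]. We replace their constraints on expected aggregate composition with an arbitrary rule that every bag must satisfy. Demand is independent across periods, and at most $\Delta$ units can sell regularly in a period. Demand may be nonstationary and arbitrarily correlated across products within a period. The usual revenue-management model with one customer per period has $\Delta=1$. Neither restriction on demand can be dropped (Remark 1).

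**Pooled reservation policy.** We introduce the *substitution dimension* $k$ of a rule. It is at most one for a value floor and at most $m$ for a matroid rule. It is at most $cm$ when a value floor and a ban on duplicates are combined with restrictions on $c$ categories. Theorem 1 gives a policy with competitive ratio
$$1-O\Big(m\sqrt{k\Delta\log H/H}\Big),$$
where $H$ measures how many bags could be sold. The bound does not depend on the prices, the horizon, the number of products or their individual inventories. We also show that a loss of order $\sqrt{k\Delta/H}$ is unavoidable for $m=2$.

The policy runs in polynomial time for fixed $m$, although exact packing is NP-hard already for three-unit bags with a value floor. It starts from fictitious bags and replaces their contents with real leftovers one position at a time. Each replacement is a bipartite matching, and the substitution dimension limits the number of ways in which that matching can fail.

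**A characterization of all rules.** Theorem 2 answers the question for every rule and every bag size. Near-clairvoyant performance is possible for large $H$ if and only if the rule has no arbitrarily long *rigid array*. Informally, this is a list of acceptable bags whose contents cannot be used up, in the right proportions, by bags that take each unit from a different member of the list. If such lists exist, a constant loss persists at every scale, even with one customer per period.

**Value of deferred assignment.** Theorem 3 shows that immediate assignment cannot guarantee more than $1/(2+\kappa)$, even when $k=\Delta=1$ and $H\to\infty$. On this class of instances the entire factor $2+\kappa$ is the cost of assigning early, and deferral recovers it.

Section EC.1 discusses related work and the origins of our tools.

## 2. Preliminaries

There are $N$ products. Product $i$ has $q_i\ge1$ units and regular price $r_i>0$, and $Q\triangleq\sum_iq_i$. Each product has a *type* from a possibly infinite catalog, which records attributes such as category and list value. Several products may share a type. A *rule* $\mathcal B$ is a set of $m$-element multisets of types. A collection of $m$ units is an *acceptable* bag if its multiset of types lies in $\mathcal B$.

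A bag earns $s>0$, and a discarded unit costs $w\ge0$. We assume $r_i\ge w$ and $s\ge mw$, and write $\kappa\triangleq mw/s$. This is weaker than the ordering $r_i\ge s/m\ge w$ of Feng et al. [2026].

In period $t\in[T]$, the retailer displays $x_{i,t}\le X_i$ of the remaining units of each product and offers at most $Y_t$ bags. All offered bags sell. Demand $d_{i,t}$ is then revealed, and $\min\{d_{i,t},x_{i,t}\}$ units of product $i$ sell regularly. The demand distribution is known. After period $T$, the retailer must, on every sample path, assemble an acceptable bag for each bag sold. All other units are discarded, so
$$\text{Profit}=\sum_i(r_i+w)(\text{regular sales of }i)+(s+mw)(\text{bags sold})-wQ.\tag{1}$$

This is *deferred assignment* (DA). Under *immediate assignment* (IA), the units of a bag are fixed when it is offered. Let $V^{\rm DA}$ and $V^{\rm IA}$ be the optimal expected online profits. Let $\mathrm{OPT}$ be the optimal expected profit when all demand is known in advance.

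No policy sells more than $\chi_i\triangleq\min\{q_i,\sum_t\min\{d_{i,t},X_i\}\}$ units of product $i$ regularly. The regular-only policy, which offers no bags and displays as much as possible, sells exactly $\chi_i$. Put $\sigma_i\triangleq\mathbb E[\chi_i]$.

**Assumption 1 (Productwise profitability).** $(r_i+w)\sigma_i\ge wq_i$ for every $i$.

**Assumption 2 (Independent periods of bounded size).** The vectors $(d_{i,t})_{i\in[N]}$ are independent across $t$. For an integer $\Delta\ge1$, we have $\sum_i\min\{d_{i,t},X_i\}\le\Delta$ surely for every $t$.

A *fractional packing* gives a weight $\beta_b\ge0$ to each acceptable multiset $b$ of products. Writing $b_i$ for the multiplicity of product $i$ in $b$, it must satisfy
$$h\triangleq\sum_b\beta_b\le\sum_tY_t,\qquad z_i\triangleq\sum_bb_i\beta_b\le q_i\quad(i\in[N]).$$
The *bag volume* $H$ is the largest feasible $h$. It is at least the number of bags that could be sold with the regular channel closed.

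Logarithms are natural, and constants in $O(\cdot)$ are absolute. Polynomial time means polynomial in $Q$ and the input size, given the marginal demand distributions and a membership test for $\mathcal B$.

## 3. Pooled Reservation Policy

Assumptions 1 and 2 hold throughout this section, and $H>0$. We first turn a linear program (LP) into an array of fictitious bags. We then control regular sales so that the leftovers resemble this array, and finally show how to pack them.

### 3.1. Planning the Pools

For a fractional packing, let $\bar\sigma_i\triangleq\min\{\sigma_i,q_i-z_i\}$. Consider
$$V\triangleq\max_\beta\ \sum_i(r_i+w)\bar\sigma_i+(s+mw)h-wQ.\tag{LP}$$

**Lemma 1.** *For every fractional packing, the objective equals $sh+\sum_i\nu_i$, where*
$$\nu_i\triangleq r_i\bar\sigma_i-w(q_i-z_i-\bar\sigma_i)\ge0.$$
*Moreover, $V\ge\max\{\mathrm{OPT},sH\}$.*

*Proof.* The identity follows from $\sum_iz_i=mh$. If $\bar\sigma_i=q_i-z_i$, then $\nu_i\ge0$ directly. If $\bar\sigma_i=\sigma_i$, it follows from Assumption 1. Taking $h=H$ gives $V\ge sH$.

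Now let $\beta_b$ be the expected number of bags $b$ assembled by the clairvoyant. This is a fractional packing, and the clairvoyant's expected regular sales are at most $\bar\sigma_i$. Hence (1) gives $\mathrm{OPT}\le V$. □

Fix an optimal solution and a parameter $\varepsilon\in(0,1/4]$. Define
$$\eta\triangleq\frac{\varepsilon^4}{4m^2},\qquad \ell_i\triangleq\max\{q_i-\bar\sigma_i,\varepsilon\}.$$
We treat $\ell_i$ as the target leftover of product $i$. Note that $z_i\le\ell_i\le q_i$.

Draw $\lfloor(1-\varepsilon)h/\eta\rfloor$ bags independently with probabilities $\beta_b/h$. Call product $i$ *overloaded* if it occurs more than $\ell_i/\eta$ times, and delete every bag containing an overloaded product. Write the $n$ remaining bags as the rows of an $n\times m$ *template array*. Each row stands for a fraction $\eta$ of a bag. If product $i$ occupies $c_i$ cells, put $\pi_i\triangleq\eta c_i/\ell_i$. By construction, $\pi_i\le1$ and $\eta n\le h\le H$.

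**Lemma 2 (Template array).** *We have $\mathbb E[\eta n]\ge h-2\varepsilon H-1$. For every realized array,*
$$\sum_i(r_i+w)(q_i-\ell_i)\ge\sum_i(r_i+w)\bar\sigma_i-4\varepsilon V,\qquad \sum_i\pi_i(r_i+w)(q_i-\ell_i)\le2V.\tag{2}$$

The proof is in Section EC.3.1. Waste costs can make gross revenue much larger than profit, so we cannot give up a fixed fraction of all regular sales. The second inequality in (2) shows that we can give up a fraction $\varepsilon\pi_i$ of the sales of product $i$.

### 3.2. Implementing the Plan

Before the horizon, each unit independently receives at most one *tag*, which is a cell of the array. A unit of product $i$ is tagged with each of the $c_i$ cells containing $i$ with probability $\eta/\ell_i$. Tagged units remain available to regular customers. The units of each product are sold in a fixed order.

In each period, product $i$ is *open* independently with probability $\rho_i$, and only open products are displayed. Let $\xi_{i,t}$ equal $\min\{d_{i,t},X_i\}$ if $i$ is open and zero otherwise. The *planned sales* are
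$$S_i\triangleq\min\Big\{q_i,\sum_t\xi_{i,t}\Big\}.$$
If $\pi_i=0$, set $\rho_i=1$. Otherwise choose $\rho_i$ so that
$$(1-2\varepsilon\pi_i)(q_i-\ell_i)\le\mathbb E[S_i]\le(1-\varepsilon\pi_i)(q_i-\ell_i).\tag{3}$$
As $\rho_i$ goes from zero to one, $\mathbb E[S_i]$ rises from $0$ to $\sigma_i\ge q_i-\ell_i$ and is $T\Delta$-Lipschitz. It can be evaluated by convolution, so bisection finds $\rho_i$ in polynomial time. (Take $\rho_i=0$ if $q_i=\ell_i$.)

For a set $J$ of cells, let $A(J)$ count the units that are tagged in $J$ and are not among the first $S_i$ units of their product $i$. This pool of leftovers is unlikely to fall far below $\eta|J|$, however large regular demand is.

**Lemma 3 (Pool sizes).** *Fix the array and let $\lambda\triangleq\varepsilon/\Delta$. For every set $J$ of at most $n$ cells and every $u\ge0$,*
$$\Pr\big[A(J)<\eta|J|-u\big]\le\exp(-\lambda u+\lambda^2H/2).$$

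The proof is in Section EC.3.2. We next specify what we need from a packing algorithm. Put $\delta\triangleq\varepsilon^2/(3\Delta)$.

**Definition 1 (Certified routine).** A *packing routine* receives a set of tagged units and returns disjoint acceptable bags made from them. It is *$(F,\gamma)$-certified* if there is a collection $\mathcal J$ of at most $e^F$ sets, each of at most $n$ cells, with the following property. For every $u\ge0$ and every input having at least $\eta|J|-u$ units tagged in $J$ for all $J\in\mathcal J$, the routine returns at least $\eta n-\gamma-mu$ bags. The routine may toss coins once in advance, and the property may fail with probability at most $\delta/2$ over these coins.

Given such a routine, with $F,\gamma\ge0$, set
$$u\triangleq\Delta+\frac{\lambda H}2+\frac{F+\log(2/\delta)}\lambda,\qquad B\triangleq\max\{0,\lfloor\eta n-\gamma-mu\rfloor-\Delta\}.\tag{4}$$

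**Algorithm 1: Pooled Reservation (PR) Policy**

1. Solve (LP), draw the array and the tags, and compute $(\rho_i)$ and $B$.
2. Run the routine on all tagged units. If $B=0$ or it returns fewer than $B+\Delta$ bags, offer no bags and skip steps 4 and 5. Otherwise offer $B$ bags as early as the caps allow.
3. In every period, display each open product up to its cap, excluding units that have been set aside.
4. Before each period $t\ge2$, rerun the routine on the unsold tagged units. The first time it returns fewer than $B+\Delta$ bags, set aside $B$ intact bags from the preceding packing and stop rerunning it.
5. Deliver the bags that were set aside or, if there are none, $B$ intact bags from the last packing.

The policy is feasible on every sample path. The offers fit because $B\le h\le\sum_tY_t$. One period's sales break at most $\Delta$ bags, so steps 4 and 5 always find $B$ intact ones.

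**Proposition 1.** *If every realized array has an $(F,\gamma)$-certified routine, then*
$$\mathbb E[\text{Profit of PR}]\ge V\left(1-O\Big(m\varepsilon+\frac\gamma H+\frac{m\Delta\,(F+\log(\Delta/\varepsilon))}{\varepsilon H}\Big)\right).$$

*Proof sketch.* By Lemma 3, with probability at least $1-\delta$ all $B$ bags are offered and nothing is set aside. Since prices are arbitrary, we must also show that the exceptional event does not coincide with rare, valuable sales. Section EC.3.3 gives the full proof. □

### 3.3. Competitive Performance

A *frame* is a multiset of $m-1$ types. A type *completes* a frame if adding it gives an acceptable bag.

**Definition 2 (Substitution dimension).** The substitution dimension of $\mathcal B$ is the supremum of the integers $k$ for which there are frames $f_1,\dots,f_k$ and types $\tau_1,\dots,\tau_k$ such that $\tau_a$ completes $f_c$ if and only if $a=c$.

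Section EC.2 bounds this dimension for common rules.

**Lemma 4 (Packing one position at a time).** *If $\mathcal B$ has substitution dimension at most $k$, every array has a polynomial-time $(F,\gamma)$-certified routine with*
$$F=\log m+k\log(1+H/\eta),\qquad \gamma=O\big(m(\sqrt{H\Lambda}+\Lambda)\big),\qquad\text{where }\Lambda\triangleq F+\log(1/\delta).$$

*Proof.* Call a set of types a *Hall set* if it consists of the types that complete at least one frame in some family of frames. Suppose that Hall sets shatter a set $K$ of types. Then each $\tau\in K$ lies in a Hall set containing no other member of $K$, so $\tau$ completes a frame that no other member completes. Hence $|K|\le k$. By the Sauer–Shelah lemma [Sauer, 1972], Hall sets have at most $(n+1)^k$ distinct intersections with any set of at most $n$ types.

Let $J(j,U)$ be the set of cells in column $j$ whose type lies in the Hall set $U$. These sets form $\mathcal J$, and $|\mathcal J|\le m(n+1)^k\le e^F$.

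In advance, select each row independently with probability $\eta$, and call the selected rows *drafts*. Since $\eta n\le H$, Bernstein's inequality and a union bound give $v=O(\sqrt{H\Lambda}+\Lambda)$ such that, with probability at least $1-\delta/2$:

- there are at least $\eta n-v$ drafts;
- for each $J\in\mathcal J$, at most $\eta|J|+v$ drafts have a cell in $J$.

The routine has $m$ stages. Before stage $j$, every surviving draft is acceptable, with real units in positions below $j$ and its original entries elsewhere. Removing position $j$ leaves a frame. Join the draft to each input unit that is tagged in column $j$ and completes this frame. Find a maximum matching, insert the matched units, and drop the unmatched drafts. Different stages use different units because each unit has only one tag.

Take any set $P$ of drafts at stage $j$. Let $U$ be the Hall set of their frames, and put $J=J(j,U)$. Each draft's original entry in position $j$ completes its current frame, so its cell lies in $J$. Thus $|P|\le\eta|J|+v$. The neighbors of $P$ are exactly the input units tagged in $J$, and there are at least $\eta|J|-u$ of them.

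By the deficiency form of Hall's theorem, each stage drops at most $u+v$ drafts. At least $\eta n-(m+1)v-mu$ bags remain. □

**Theorem 1 (Near-clairvoyant performance).** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, if $H\ge2$ and the rule has substitution dimension at most $k$, where $k\ge1$, a feasible online policy earns at least*
$$\Big(1-Cm\sqrt{k\Delta\log H/H}\Big)\mathrm{OPT}$$
*in expectation. It runs in polynomial time for fixed $m$.*

*Conversely, for all positive integers $k,\Delta,n$, there is an instance satisfying both assumptions, with $m=2$, substitution dimension $2k$ and $H=kn\Delta$, on which*
$$V^{\rm DA}\le\Big(1-\tfrac19\sqrt{k\Delta/H}\Big)\mathrm{OPT}.$$

*Proof.* Set $\varepsilon=\sqrt{k\Delta\log H/H}$ and take $C\ge4$. If $m\varepsilon>1/4$, the claimed factor is negative and the regular-only policy suffices.

Otherwise $m\le1/\varepsilon$, $\varepsilon^{-2}\le2H$ and $\Delta\le H$, so $H/\eta\le32H^4$. In Lemma 4 we then have $\Lambda=O(k\log H)=O(\varepsilon^2H/\Delta)$ and $\gamma=O(m\varepsilon H)$. Proposition 1 and Lemma 1 give the guarantee. The LP has at most $N^m$ bag variables, and the array has at most $32Q^4$ rows.

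For the converse, let the acceptable bags be $k$ disjoint pairs $\{a_j,b_j\}$, with one product of each type. Each product has $q=n\Delta$ units and display cap $\Delta$. Set $s=1$ and $w=0$, and price each $a_j$ at $1/2$ and each $b_j$ at $1$. The horizon has three phases:

1. Each $a_j$ has $n$ periods of its own, with demand $\Delta$ in each.
2. Each $b_j$ has $n$ periods of its own, with demand $\Delta$ or $0$ decided by independent fair coins.
3. A last period has no demand and allows $kq$ bags. Earlier caps are zero.

Fix $j$. Let $K$ be the number of units of $a_j$ left after the first phase, and let $D$ be the total demand for $b_j$. The pair earns at most
$$\frac{q-K}2+\min\{q,D+K\}=q+\frac D2-\frac{|D+K-q|}2.$$
The clairvoyant attains this with $K=q-D$ and earns $5q/4$ in expectation.

Online, $K$ is independent of $D$, and $q/2$ is a median of $D$. The expected loss is therefore at least $\frac12\mathbb E|D-q/2|=\frac\Delta4\mathbb E|Z|$, where $Z$ is a sum of $n$ independent signs. Hölder's inequality gives
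$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{n/3}.$$
The relative loss is at least $1/(5\sqrt{3n})\ge\frac19\sqrt{k\Delta/H}$. □

**Remark 1 (Both parts of Assumption 2 are needed).** For $k=n=1$ we have $\mathbb E|Z|=1$, so the ratio above is at most $4/5$ for every $H=\Delta$. Spreading each batch over $\Delta$ single-customer periods preserves this bound. It gives an instance with one customer per period and correlated periods.

**Remark 2 (Uncertain bag demand).** Suppose that $e_t\le\min\{Y_t,\Delta\}$ bag customers arrive in period $t$, independently across periods, and that unsold offers carry no obligation. Replace $\sum_tY_t$ by $\sum_t\mathbb E[e_t]$ in the definition of a fractional packing, and let PR keep offering until $B$ bags have sold.

Retaining each $e_t$ independently with probability $B/\sum_t\mathbb E[e_t]$ gives a sum with mean $B$ and variance at most $\Delta B$. Hence $\mathbb E(B-\sum_te_t)^+\le\sqrt{\Delta H}$. The additional loss is at most $2s\sqrt{\Delta H}\le2V\sqrt{\Delta/H}$, so the guarantees in Theorems 1 and 2(a) continue to hold.

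## 4. Rigid Arrays and the Dichotomy

Finite substitution dimension is sufficient for near-clairvoyant performance, but it is not necessary. This section gives the exact condition.

An *array* for $\mathcal B$ is a table of types with $m$ columns in which every row is acceptable. We regard its cells as distinct units. A set of $m$ cells is *scattered* if the cells lie in $m$ different rows. Given real column weights $p_1,\dots,p_m$, the weight of a set of cells is the sum of the weights of their columns, with multiplicity.

**Definition 3 (Rigidity).** An array is *rigid* if there are column weights under which every acceptable scattered bag is strictly heavier than a row. Let $\mu(\mathcal B)$ be the supremum of the number of rows in a rigid array.

**Example 1 (Matched items).** There are infinitely many dishes, and a bag must contain a dish together with its own sauce. An array of distinct such pairs has no acceptable scattered bag. Hence $\mu=\infty$.

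**Example 2 (Regrouping).** There are infinitely many sweet types and infinitely many savory types, matched one to one. A bag may hold any two sweet units, any two savory units, or a matched pair. The matched pairs make the substitution dimension infinite.

In an array with at least three rows, however, each column contains two units of the same kind. These form acceptable scattered bags of weights $2p_1$ and $2p_2$, which cannot both exceed $p_1+p_2$. Hence $\mu\le2$.

**Theorem 2 (Dichotomy).** *Let $\mathcal B$ be any rule with bag size $m$, and consider instances satisfying Assumptions 1 and 2.*

*(a) If $\mu(\mathcal B)<\infty$, then for every $\Delta$ and $\varepsilon>0$ there is $H_0$, depending only on $m$, $\mu(\mathcal B)$, $\Delta$ and $\varepsilon$, such that $V^{\rm DA}\ge(1-\varepsilon)\mathrm{OPT}$ whenever $H\ge H_0$. When these four parameters are fixed, a polynomial-time policy achieves the bound.*

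*(b) If $\mu(\mathcal B)=\infty$, there are instances with $\Delta=1$, $w=0$, $\mathrm{OPT}>0$ and arbitrarily large $H$ on which $V^{\rm DA}\le(1-c_m)\mathrm{OPT}$. Here $c_m>0$ depends only on $m$.*

*Proof sketch.* Ramsey's theorem splits almost all of a long array into blocks in which acceptability depends only on the columns used and the relative order of the rows. If no block is rigid, almost all cells can be grouped into large pools of interchangeable units, and Proposition 1 applies.

From a long rigid block we instead build an instance in which the retailer must decide which units to keep before learning which of their partners will be left over. The prices come from the column weights, so that regrouping the leftovers is costly. Section EC.4 gives the full proof. □

The instances in part (b) use time-dependent bag caps and may price some products below $s/m$. Section 2 allows both.

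## 5. Value of Deferred Assignment

We now compare these guarantees with immediate assignment, which includes both reservation policies of Feng et al. [2026].

**Theorem 3 (Exact value of deferral).** *Under Assumption 1, for every rule and every demand distribution,*
$$V^{\rm DA}\le\mathrm{OPT}\le(2+\kappa)V^{\rm IA}.$$
*For every $m$, every $\kappa\in[0,1]$ and every positive integer $H$, there is an instance with bag volume $H$ and substitution dimension one, satisfying Assumptions 1 and 2 with $\Delta=1$, on which*
$$V^{\rm DA}\ge\Big(2+\kappa-\frac{1+\kappa}H\Big)V^{\rm IA}>0.$$

*Proof.* The upper bound adapts the argument of Feng et al. [2026] for multi-unit bags. Let $R$ be the expected regular-only profit. Let $M$ be the largest number of disjoint acceptable bags in the initial inventory, capped at $\sum_tY_t$. By (1), $\mathrm{OPT}\le R+(1+\kappa)sM$.

An IA policy can earn $R$. It can also pack $M$ bags at the start, using $z_i$ units of product $i$, and sell the rest regularly. Regular sales of product $i$ are then at least $(1-z_i/q_i)\chi_i$, so its unreserved units have nonnegative expected profit by Assumption 1. Thus $V^{\rm IA}\ge\max\{R,sM\}$.

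For the lower bound, let any $m$ units be acceptable. Take $mH$ products with one unit and display cap one each, and a single period with $Y_1=H$. Set $s=1$, $w=\kappa/m$ and $r_i=(1+\kappa)H-w$. One customer demands a uniformly random product.

Under IA, an unassigned, displayed unit contributes $(r_i+w)/(mH)-w=1/m$ in expectation, and a bagged unit also contributes $1/m$. Hence Assumption 1 holds and $V^{\rm IA}=H$. Under DA, the retailer can sell $H-1$ bags and display everything. By (1), this earns $(2+\kappa)H-(1+\kappa)$. □

## 6. Conclusion and Future Directions

With independent periods of bounded size and productwise profitability, the composition rule alone determines whether a large surprise-bag operation can always approach clairvoyant profit. It can precisely when the rule's rigid arrays have bounded length. Value floors, category limits and variety requirements all qualify, and for them the relative loss is of order $\sqrt{\log H/H}$ when the other parameters are fixed. No such guarantee is possible with immediate assignment.

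Several questions remain. The threshold $H_0$ in Theorem 2 comes from Ramsey's theorem and is very large, and we do not know the true rate for general rules with $\mu<\infty$. We also do not know whether the factors $m$ and $\sqrt{\log H}$ in Theorem 1 are needed. Finally, we have not combined per-bag rules with constraints on expected aggregate composition.

---

# E-Companion

## EC.1. Further Related Work

**Flexible and opaque products.** Gallego and Phillips [2004] study products whose resources are chosen after the sale, and Fay and Xie [2015] compare early and late allocation. Freund et al. [2023] show that a few late opaque promotions can balance inventories. The model of Zhu and Topaloglu [2024] allows customer choice and many flexible products, and is broader than ours in those respects. We consider one flexible product with arbitrary fulfillment options and characterize when the ratio tends to one without large individual capacities.

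**Prophet inequalities with ratios near one.** Such ratios are known for large uniform matroids [Hajiaghayi et al., 2007; Alaei, 2014]. Alon et al. [2024] ask which other constraints admit them and prove that $k$-fold matroid unions do. Our constraint concerns the unsold units, which must contain a hypergraph matching, and it need not be a matroid. Slightly thinning demand to obtain concentration is a standard device in this literature. Alon et al. also combine it with the entropy method.

**Origins of other tools.** Our LP is a configuration version of the ex-ante benchmark that Feng et al. [2026] use in their experiments. Matching real items to the positions of a precomputed packing is familiar from stochastic bin packing [Rhee and Talagrand, 1993]. The count of Hall sets in Lemma 4 follows the principle that excluding large induced matchings leaves only polynomially many obstructions [Balas and Yu, 1989; Yolov, 2016]. Lemma EC.1 is a vector form of the standard inequality for self-bounding functions [Boucheron et al., 2013].

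## EC.2. Bag Rules: Examples and Dimensions

Let $f_1,\dots,f_k$ and $\tau_1,\dots,\tau_k$ be as in Definition 2. The types $\tau_a$ are necessarily distinct.

**Value floor.** Suppose that a bag is acceptable when its total value reaches a threshold. The most valuable $\tau_a$ completes all $k$ frames, so $k\le1$. For $m=3$, exact packing under this rule contains the 3-Partition problem.

**Matroid rules.** Suppose that the acceptable bags are the bases of a matroid of rank $m$ on the catalog. Then $f_a$ spans every $\tau_c$ with $c\ne a$ but does not span $\tau_a$. The types are therefore independent, and $k\le m$.

**Value, categories and variety together.** Partition the catalog into $c$ categories. Impose any condition on the number of units from each category, together with a value floor and a ban on repeated types. Among the $\tau$'s in one category, let $\tau_a$ be the least valuable. Another of them can fail to complete $f_a$ only by already occurring in $f_a$. Each category thus contains at most $m$ of the $\tau$'s, and $k\le cm$.

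## EC.3. Proofs for Section 3

### EC.3.1. Proof of Lemma 2

Condition on one sampled bag and fix a product $i$ in it. Give each occurrence of $i$ a load of $\eta$. The conditioned bag has load at most $\eta m\le\varepsilon\ell_i/2$.

The other bags have independent loads in $[0,\eta m]$, with total mean at most $(1-\varepsilon)z_i\le(1-\varepsilon)\ell_i$. Their total variance is therefore at most $\eta m\ell_i$. By Chebyshev's inequality, product $i$ is overloaded with probability at most
$$\frac{4\eta m}{\varepsilon^2\ell_i}\le\frac{4\eta m}{\varepsilon^3}=\frac\varepsilon m.$$
Each bag is deleted with probability at most $\varepsilon$. Hence $\mathbb E[\eta n]\ge(1-\varepsilon)((1-\varepsilon)h-\eta)\ge h-2\varepsilon H-1$.

Both parts of (2) use
$$\nu_i\ge r_i\bar\sigma_i-w\ell_i\qquad\text{and}\qquad r_i+w\le2r_i.$$
If $q_i-\ell_i<\bar\sigma_i$, then $\ell_i=\varepsilon$ and $\bar\sigma_i\ge3/4$, so $\nu_i\ge r_i/2$. The shortfall $\bar\sigma_i-(q_i-\ell_i)$ is at most $\varepsilon$, and $(r_i+w)\varepsilon\le4\varepsilon\nu_i$. Summing over these products proves the first inequality.

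For the second, $(r_i+w)(q_i-\ell_i)\le2r_i\bar\sigma_i\le2\nu_i+2w\ell_i$. Also $\pi_i\le1$ and $\sum_i\pi_i\ell_i=m\eta n\le mh$. The sum is therefore at most $2\sum_i\nu_i+2mwh\le2V$. □

### EC.3.2. Proof of Lemma 3

Given the array, the vectors $\xi_t=(\xi_{i,t})_i$ are independent, and each has coordinate sum at most $\Delta$.

**Lemma EC.1.** *We have $\operatorname{Var}(S_i)\le\Delta\,\mathbb E[S_i]$. For $\alpha\in[0,2/\Delta)^N$,*
$$G(\alpha)\triangleq\log\mathbb E\exp\Big(\sum_i\alpha_iS_i\Big)\le\sum_i\frac{\alpha_i\,\mathbb E[S_i]}{1-\Delta\alpha_i/2}.$$

*Proof.* Let $D_{i,t}\in[0,\xi_{i,t}]$ be the decrease in $S_i$ when $\xi_t$ is replaced by zero. We claim that $\sum_tD_{i,t}\le S_i$. If $\sum_t\xi_{i,t}\le q_i$, equality holds. Otherwise let $e=\sum_t\xi_{i,t}-q_i>0$. Then $D_{i,t}=(\xi_{i,t}-e)^+$, and these terms either all vanish or sum to at most $\sum_t\xi_{i,t}-e=q_i$.

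We use two standard inequalities [Boucheron et al., 2013, Theorems 3.1 and 6.6]. Let $Z$ be a bounded function of independent variables, and let $Z_t$ be a bounded function of all but the $t$-th. With $\phi(x)=e^x-x-1$,
$$\operatorname{Var}(Z)\le\sum_t\mathbb E(Z-Z_t)^2,\qquad \mathbb E[Ze^Z]-\mathbb E[e^Z]\log\mathbb E[e^Z]\le\sum_t\mathbb E\big[e^Z\phi(Z_t-Z)\big].$$
The first gives the variance bound, since $\sum_tD_{i,t}^2\le\Delta S_i$.

Apply the second to $Z=\sum_i\alpha_iS_i$ and $Z_t=Z-\sum_i\alpha_iD_{i,t}$. We have $\phi(-x)\le x^2/2$ for $x\ge0$. Cauchy–Schwarz gives
$$\sum_t(Z-Z_t)^2\le\sum_t\Big(\sum_iD_{i,t}\Big)\Big(\sum_i\alpha_i^2D_{i,t}\Big)\le\Delta\sum_i\alpha_i^2S_i.$$
Dividing by $\mathbb E[e^Z]$ yields, for every $\alpha\ge0$,
$$\sum_i\alpha_i(1-\Delta\alpha_i/2)\,\partial_iG(\alpha)\le G(\alpha).\tag{EC.1}$$

Put $a_i=\alpha_i/(1-\Delta\alpha_i/2)$ and $\alpha_i(x)=xa_i/(1+x\Delta a_i/2)$ for $x\in[0,1]$. Then $\alpha(1)=\alpha$ and $x\alpha_i'(x)=\alpha_i(x)(1-\Delta\alpha_i(x)/2)$. By (EC.1), the function $g(x)=G(\alpha(x))$ satisfies $xg'(x)\le g(x)$. Thus $g(x)/x$ is nonincreasing. Since $g(0)=0$, we obtain $g(1)\le g'(0)=\sum_ia_i\mathbb E[S_i]$. □

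*Proof of Lemma 3.* Let $c_i(J)$ count the cells of $J$ containing product $i$, and put
$$\alpha_i=(1-e^{-\lambda})\,\eta c_i(J)/\ell_i\le\lambda\pi_i.$$
Tags are independent of planned sales, so
$$\mathbb E\big[e^{-\lambda A(J)}\big]=\mathbb E\prod_i(1-\alpha_i)^{q_i-S_i}\le\exp\Big(G(\alpha)-\sum_i\alpha_iq_i\Big).$$
Since $\Delta\alpha_i/2\le\varepsilon\pi_i$, Lemma EC.1 and (3) give $G(\alpha)\le\sum_i\alpha_i(q_i-\ell_i)$. Consequently
$$\mathbb E\big[e^{-\lambda A(J)}\big]\le\exp\big(-(1-e^{-\lambda})\eta|J|\big).$$
Now apply Markov's inequality, using $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ and $\eta|J|\le H$. □

### EC.3.3. Proof of Proposition 1

Condition on the array. Let $\mathcal E(x)$ be the event that the routine's coins fail or that $A(J)<\eta|J|-x$ for some $J\in\mathcal J$. Write $\mathcal E=\mathcal E(u)$. Lemma 3, the choice (4) and a union bound give
$$\Pr[\mathcal E]\le\Pr[\mathcal E(u-\Delta)]\le\delta.$$
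Until something is set aside, actual sales follow the plan, so every input to the routine contains all tagged units that the plan leaves unsold. Outside $\mathcal E$, the policy therefore sells $B$ bags and never sets anything aside.

**Sales on the exceptional event.** We claim that
$$\mathbb E[S_i\mathbf 1_{\mathcal E}]\le\varepsilon\,\mathbb E[S_i].\tag{EC.2}$$
Let $\omega=\sum_t\Pr[\xi_{i,t}\ge1]$. Then $\mathbb E[S_i]\ge1-e^{-\omega}\ge\min\{\omega,1\}/2$.

If $\omega\ge1$, Lemma EC.1 gives $\mathbb E[S_i^2]\le3\Delta\,\mathbb E[S_i]^2$. Cauchy–Schwarz and $3\Delta\delta=\varepsilon^2$ prove (EC.2).

Suppose $\omega<1$. Fix $t$ and replace $\xi_t$ by an independent copy. This adds at most $\Delta$ units to the planned leftovers. Hence $\mathcal E$ implies that $\mathcal E(u-\Delta)$ holds after the replacement, and the latter event is independent of the original $\xi_t$. It follows that
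$$\mathbb E[S_i\mathbf 1_{\mathcal E}]\le\Delta\sum_t\Pr[\mathcal E,\ \xi_{i,t}\ge1]\le\Delta\delta\omega\le2\Delta\delta\,\mathbb E[S_i]\le\varepsilon\,\mathbb E[S_i].$$

**Regular revenue.** Only tagged units are set aside. Setting units aside only moves the others forward in their sales order, so every untagged unit sold by the plan is also sold by PR. Thus PR sells at least $S_i-L_i\mathbf 1_{\mathcal E}$ units of product $i$, where $L_i$ counts the tagged units among its first $S_i$.

Given all the $\xi_t$, the event $\mathcal E$ depends only on the routine's coins and on the tags of units that the plan does not sell. Therefore
$$\mathbb E[L_i\mathbf 1_{\mathcal E}]=\pi_i\,\mathbb E[S_i\mathbf 1_{\mathcal E}]\le\varepsilon\pi_i\,\mathbb E[S_i].$$
By (3), expected sales of product $i$ are at least $(1-3\varepsilon\pi_i)(q_i-\ell_i)$. This also holds when $\pi_i=0$, since expected sales are then $\sigma_i$. By (2), the first term of (1) has expectation at least
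$$\sum_i(r_i+w)\bar\sigma_i-10\varepsilon V.$$

**Bag revenue.** Now average over the array. Since $B\le H$ and $\delta\le\varepsilon$, Lemma 2 shows that the expected number of bags sold is at least
$$\mathbb E[B]-\varepsilon H\ge h-3\varepsilon H-\gamma-mu-3\Delta.$$
Each missing bag costs $s+mw\le2s\le2V/H$. Altogether,
$$\mathbb E[\text{Profit of PR}]\ge V\Big(1-16\varepsilon-\frac{2(\gamma+mu+3\Delta)}H\Big).$$
Substituting (4) completes the proof. □

## EC.4. Proof of Theorem 2

The *pattern* of a set of $m$ cells is the configuration obtained by deleting the rows it does not meet and forgetting the entries. It records the columns of the cells and the relative order of their rows, including ties. There are finitely many patterns for each $m$. An array is *homogeneous* if whether $m$ cells form an acceptable bag depends only on their pattern.

**Lemma EC.2.** *For every $L$ there is $R=R(m,L)$ such that any $R$ rows of an array contain $L$ rows forming a homogeneous array.*

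*Proof.* Ramsey's theorem [Ramsey, 1930] states that any coloring of the $j$-subsets of a sufficiently large set, with a fixed number of colors, has a subset of prescribed size whose $j$-subsets share one color. Color each set of $j$ rows by the collection of $j$-row patterns that are acceptable on it. Apply the theorem for $j=1,\dots,m$ in turn. □

### EC.4.1. Proof of part (a)

It suffices to obtain relative loss $O(m\varepsilon)$ for each $\varepsilon\le1/4$ and all sufficiently large $H$.

For a scattered bag, record how many of its cells lie in each column. By strict separation, an array is not rigid exactly when $(1,\dots,1)$ lies in the convex hull of these count vectors over its acceptable scattered bags. Only finitely many sets of count vectors are possible, and the convex coefficients can be taken rational. Hence there is $D=D(m)$ such that every nonrigid homogeneous array has $D$ acceptable scattered patterns, possibly repeated, that together use each column exactly $D$ times.

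Set
$$P=\lceil m/\varepsilon\rceil,\qquad g=\max\Big\{\mu(\mathcal B)+1,\Big\lceil\frac{\Delta\log m}{\eta\varepsilon^2}\Big\rceil\Big\},\qquad L=PDg,\qquad R=R(m,L).$$
Repeatedly remove homogeneous blocks of $L$ rows from the template array until fewer than $R$ rows remain. For fixed parameters, each block can be found by exhaustive search among $R$ rows. No block is rigid, because $L>\mu(\mathcal B)$.

**Pools and boxes.** Fix a block and its $D$ patterns. Number the cells of each pattern $1,\dots,m$ in row order. Cut the block into $P$ consecutive segments of $Dg$ rows.

Within each segment, split each column into $D$ *pools* of $g$ cells. Label these pools by the $D$ pairs $(d,l)$ for which cell $l$ of pattern $d$ lies in that column.

For $d\in[D]$ and $e\in\{0,\dots,P-m\}$, form a *box* by taking pool $(d,l)$ from segment $e+l$, for $l=1,\dots,m$. The boxes are disjoint. Any choice of one cell from each pool of a box has pattern $d$ and is therefore acceptable.

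Each block yields $D(P-m+1)\ge(1-\varepsilon)L/g$ boxes. The total number $b$ of boxes thus satisfies
$$n-R-\varepsilon n\le gb\le n.$$

**The routine.** In each box, repeatedly make a bag from one unit tagged in each pool, until some pool runs out. Let $\mathcal J$ consist of the unions obtained by choosing one pool from every box. Each such union has $gb\le n$ cells, and
$$\log|\mathcal J|=b\log m\le\frac{H\log m}{\eta g}\le\frac{\varepsilon^2H}\Delta.$$

The number of bags returned is the minimum, over $J\in\mathcal J$, of the number of input units tagged in $J$. Under the hypothesis of Definition 1, it is at least
$$\eta gb-u\ge\eta n-R-\varepsilon H-u.$$
The routine is therefore $(\varepsilon^2H/\Delta,\ R+\varepsilon H)$-certified. Since $R$ does not depend on $H$, Proposition 1 gives relative loss $O(m\varepsilon)$ for all sufficiently large $H$. □

### EC.4.2. Proof of part (b)

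Here $m\ge2$, because for $m=1$ every row is itself scattered. Put $\theta=1/(2m)$, and let $n$ be a large multiple of $2m$. Deleting rows preserves rigidity, so Lemma EC.2 gives a homogeneous rigid array with $mn$ rows.

**Weights.** Choose column weights that witness rigidity and depend only on the array's set of acceptable patterns. Adding a common constant, we may take them positive.

Let $s$ be the least weight of an acceptable pattern. Call an acceptable pattern *light* if its weight is $s$, and *heavy* otherwise. A row is acceptable, so rigidity implies that no light pattern is scattered.

Let $c>0$ be the minimum of the column weights and of the amounts by which heavy patterns exceed $s$. There are finitely many sets of patterns, so $c/s$ is bounded below by a positive constant depending only on $m$.

A cell of a bag is *lone* if the bag has no other cell in its row. Choose a light pattern $P$ with the largest number $f$ of lone cells. Since $P$ is not scattered, it has a cell that is not lone. Fix one and call it the *pivot*.

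**The instance.** Assign the $l$-th row of $P$ to the $l$-th group of $n$ consecutive rows of the array. Every cell of $P$ then has $n$ copies, one in each row of its group. Choosing one row from each group and taking the corresponding copies always gives a light bag.

Create a product with one unit and display cap one for each of the following cells:

- all $n$ copies of the pivot;
- all $n$ copies of every other cell of $P$ that is not lone, called *partners*;
- $\theta n$ copies of every lone cell of $P$, called *fillers*.

Each product has its cell's type and is priced at its column weight. The bag reward is $s$, and $w=0$.

First, each partner is demanded surely, in a period of its own. Next, each pivot is demanded independently with probability $1-\theta$, in a period of its own. Fillers have no demand. A final period allows $\theta n$ bags, and earlier caps are zero. Both assumptions hold with $\Delta=1$, and $H=\theta n$.

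Let $W\in[\theta sn,sn]$ be the total price of all units. Any policy earns $W$, less the prices of the discarded units, less the amounts by which its bags' weights exceed $s$. If it discards $N_d$ units and makes $N_h$ heavy bags, then
$$\text{Profit}\le W-c(N_d+N_h).\tag{EC.3}$$

**The clairvoyant.** Let $M\sim\mathrm{Binomial}(n,\theta)$ count the pivots without demand. The clairvoyant makes $\min\{M,\theta n\}$ light bags. Each uses one of these pivots, the partners with the same copy index, and one filler for each lone cell of $P$. It sells every other demanded unit. The discarded units have total price at most $s|M-\theta n|$, so
$$\mathrm{OPT}\ge W-s\sqrt n.$$

**An online policy.** Let $K$ partners remain unsold after their customers have passed. Each is eventually bagged or discarded, so
$$K\le m\theta n+N_d=n/2+N_d.$$
At least $n-K$ pivots have no unsold partner in their row. This set of pivots is determined before their demands are revealed. If $Z$ of them receive no demand, then
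$$\mathbb E[Z]\ge\theta\big(n/2-\mathbb E[N_d]\big).$$

These $Z$ pivots and the $f\theta n$ fillers cannot be sold regularly. Each is either discarded or lone in its bag. There are at most $\theta n$ bags. A light bag has at most $f$ lone cells, and a heavy bag has at most $m$. Therefore
$$Z+f\theta n\le N_d+f\theta n+mN_h.$$
Combining the last two displays gives
$$\frac n{4m}\le(1+\theta)\,\mathbb E[N_d]+m\,\mathbb E[N_h]\le m\,\mathbb E[N_d+N_h].$$

By (EC.3), $V^{\rm DA}\le W-cn/(4m^2)$. Since $W\le sn$, for all sufficiently large $n$,
$$\frac{V^{\rm DA}}{\mathrm{OPT}}\le\frac{W-cn/(4m^2)}{W-s\sqrt n}\le1-\frac c{8m^2s}.$$
The lower bound on $c/s$ supplies the constant $c_m$. □
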